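# AFA-WIDTH: HOW MANY FEATURE CHAINS ARE NEEDED UNDER BUDGET CONSTRAINTS?

Claude

*Autonomous unpublished manuscript*

## Abstract

In Active Feature Acquisition (AFA), a classifier pays for the features that it reads. Odeh, Huang and El Gamal study online AFA with two action spaces. One is the lattice of all subsets of $V$ features, whose width $\Theta(2^V/\sqrt V)$ governs their regret bound. The other is the single greedy chain of their *LP-Chain* method. We ask how wide a family of subsets must be to nearly match the full lattice at every budget. For arbitrary distributions and costs, the worst-case normalized accuracy loss of the best $w$ chains is $(1+o(1))\ln w/w^2$. In particular, 21 chains always come within one percentage point, whatever the number of features. With $d$ resources, the width needed for relative loss $\epsilon$ is $\Theta_d(V^{d-1}\epsilon^{-d/2}\ln(1/\epsilon))$. Greedy selection can lose far more. On isotropic Gaussian mixtures with $K$ equally likely classes, it has a constant-factor guarantee if and only if $K\le3$. For $K\ge5$, *LP-Chain* can stay near chance level when accuracy close to $1-3/K$ is affordable.

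## 1. Introduction

A diagnostic or sensing system often has to work under several budgets. A nested sequence of feature subsets, or *chain*, is convenient for this purpose. One ranking of the features describes it, and acquiring one of its members reveals all the smaller ones.

Odeh et al. [1] treat online AFA as a Bandits with Knapsacks problem [2]. Their benchmark is a linear program (LP) over all feature subsets. They use feedback graphs [3] to express regret through the *width* of the subset lattice, which is the size of its largest antichain. For computation, they propose *LP-Chain*, which solves the LP over one greedily built chain, and they leave its analysis open. These two action spaces have the largest and the smallest possible width. We study the widths in between.

The closest line of work is incremental maximization, which seeks one ordering whose prefixes are good under every hard cardinality constraint. Constant ratios are known for accountable objectives [4, 5], and a ratio of $1.373$ was recently obtained for submodular ones [6]. No constant is possible for general monotone objectives [5], and Bayes accuracy can be an arbitrary monotone function [7]. The LP differs in that its budget holds only on average. At one fixed budget it has a solution supported on two sets, which is the basis of the $9/8$ rounding for submodular objectives in [8]. Our question concerns all budgets at once.

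Two other areas supply ingredients. Approximate convex Pareto sets [9] and polytope approximation [10] bound the number of solutions needed to approximate a trade-off, without nesting them. Contract scheduling [11] distributes geometrically growing jobs cyclically among $w$ processors, with optimal overhead of order $\ln w/w$ for one problem. To our knowledge, the trade-off between width and LP value has not been determined.

Greedy feature selection is known to be suboptimal on particular examples [12]. Guarantees are available for mutual information under conditional independence [13], or in terms of a submodularity ratio [14, 15]. These results do not settle the performance of the accuracy-based rule in *LP-Chain*.

This paper makes three contributions. First, we determine the additive and relative losses of $w$ chains, including the leading constants. Second, we determine the required width for any fixed number of resources, up to constant factors. Third, we show that the greedy rule loses its guarantee on Gaussian mixtures at exactly four classes, and that the online *LP-Chain* algorithm then has linear regret.

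## 2. Problem Formulation

We use the model of [1]. An instance consists of a distribution of $(X,Y)$, with $V$ features and a label $Y\in[K]$, and of feature costs. The features in $S_0$ are free, and every other feature has a cost $c_v>0$. The action space is $\mathcal A:=\{S:S_0\subseteq S\subseteq[V]\}$, and $c(S):=\sum_{v\in S}c_v$.

Let $\mu^*(S)$ be the Bayes accuracy given $X_S$. It is nondecreasing in $S$. We exclude the trivial case $\mu^*([V])=\mu^*(S_0)$ and define the *gain*

$$g(S):=\frac{\mu^*(S)-\mu^*(S_0)}{\mu^*([V])-\mu^*(S_0)}\in[0,1].$$

For a family $\mathcal M\subseteq\mathcal A$ containing $S_0$ and a per-round budget $b$, put

$$F_{\mathcal M}(b):=\max\{\mathbb E_p\,g(S):\ p\in\Delta(\mathcal M),\ \mathbb E_p\,c(S)\le b\},\qquad F:=F_{\mathcal A}.$$

With total budget $B$ over $T$ rounds, $F(B/T)$ is the benchmark $\mathrm{OPT}_{\mathrm{LP}}/T$ of [1], expressed as a gain. A loss in gain bounds the corresponding loss in accuracy.

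By Dilworth's theorem, a family has width at most $w$ exactly when it is a union of $w$ chains.

**Definition 1 (Loss at width $w$).** The additive and relative losses are

$$\delta_w:=\sup\ \min_{\mathcal M}\ \sup_{b>0}\,[F(b)-F_{\mathcal M}(b)],\qquad \rho_w:=\sup\ \min_{\mathcal M}\ \sup_{b>0}\Big[1-\frac{F_{\mathcal M}(b)}{F(b)}\Big].$$

The outer supremum is over all instances, with any number of features. The minimum is over families of width at most $w$.

Our lower bounds use the known fact that monotonicity is the only restriction on $g$ (cf. [7]). We include a proof by secret sharing [16].

**Lemma 1.** Let $g:2^{[V]}\to[0,1]$ be nondecreasing, with $g(\varnothing)=0$ and $g([V])=1$. For every $K\ge2$, some distribution has $\mu^*(S)=1/K+(1-1/K)g(S)$.

*Proof.* Draw $Y$ uniformly from $\mathbb Z_K$ and, independently, $U$ uniformly from $(0,1)$. For each nonempty $A$, define a secret equal to $Y$ if $U\le g(A)$ and to $0$ otherwise. Split it into uniformly random additive shares, one for each feature in $A$, using fresh randomness for each $A$. Each feature reports $U$ and its shares. If $U\le g(S)$, then $X_S$ determines $Y$. Otherwise all secrets with $A\subseteq S$ are zero and the remaining visible shares are uniform, so $X_S$ says nothing about $Y$. ∎

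Zero loss can require the entire lattice. Indeed, if $c_v=2^v$ and $g(S)=\sqrt{c(S)/c([V])}$, then $S$ is the unique optimum at budget $c(S)$.

## 3. Proposed Method

We first select a sparse collection of optimal subsets and then turn it into $w$ chains.

### 3.1 Nesting subsets of separated costs

**Lemma 2.** Let $0<\gamma<1$. Suppose $\mathcal G\setminus\{S_0\}$ is divided into $w$ sequences, in which each set costs at most $\gamma$ times its successor. Then some family $\mathcal M$ of width at most $w$ satisfies $F_{\mathcal M}\ge(1-\gamma)F_{\mathcal G}$.

*Proof.* Replace each set $A$ by its union $\bar A$ with its predecessors. Then $g(\bar A)\ge g(A)$ and $c(\bar A)\le c(A)/(1-\gamma)$. Given a feasible $p$ on $\mathcal G$, play $\bar A$ with probability $(1-\gamma)p(A)$, and play $S_0$ otherwise. ∎

### 3.2 Chord errors on a logarithmic cost scale

The function $F$ is concave and piecewise linear, with $F(0)=0$. Let $0<x_1<\dots<x_n$ be its breakpoints. Each point $(x_i,F(x_i))$ is the cost and gain of a single action, and $F=1$ beyond $x_n$. Define

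$$m_i:=x_i\,[F'(x_i^-)-F'(x_i^+)],\qquad \tilde m_i:=m_i/F(x_i).$$

Then $F(b)=\sum_i m_i\min\{b/x_i,1\}$ and $\sum_i m_i=1$.

**Lemma 3.** Let $0<a<z$ and $h=\ln(z/a)$. Let $\ell$ be the chord of $F$ over $[a,z]$. On this interval,

$$F-\ell\le\frac h4\sum_{a<x_i<z}m_i,\qquad \frac{F-\ell}{F}\le\frac h4\sum_{a<x_i<z}\tilde m_i .$$

Moreover, $\sum_{a<x_i\le z}\tilde m_i\le1+h/4$.

*Proof.* We have $F-\ell=\sum_{a<x_i<z}m_ie_i$, where $e_i(b)$ is $\min\{b/x_i,1\}$ minus its own chord. This is a tent function with peak

$$e_i(x_i)=\frac{(x_i-a)(z-x_i)}{x_i(z-a)}\le\frac{(\sqrt z-\sqrt a)^2}{z-a}=\tanh\frac h4\le\frac h4. \tag{1}$$

This gives the first bound. The second follows from $e_i(b)\le e_i(x_i)\min\{b/x_i,1\}$ and $F(b)\ge F(x_i)\min\{b/x_i,1\}$.

For the last claim, consider $\alpha(b):=bF'(b^+)/F(b)\in[0,1]$. Between breakpoints, $d\alpha/d\ln b=\alpha(1-\alpha)\le1/4$. At $x_i$, it drops by $\tilde m_i$. Its drops on $(a,z]$ therefore total at most $1+h/4$. ∎

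### 3.3 Interleaved chain construction

Fix a tolerance $\eta$ for either the additive or the relative error.

1. Set $y_1=x_1$. While $y_j<x_n$, let $y_{j+1}$ be the largest breakpoint for which the chord over $[y_j,y_{j+1}]$ has error at most $\eta$. The breakpoint immediately after $y_j$ always qualifies.
2. Assign the action at $y_j$ to sequence $j\bmod w$.
3. Take cumulative unions within each sequence, as in Lemma 2.

Step 1 is the usual greedy thinning of a convex curve (cf. [9]), and Step 2 is the cyclic assignment used in [11]. The construction takes the breakpoints of $F$ as input. We do not claim that these can be found efficiently.

## 4. Width Analysis

The construction is asymptotically optimal for both measures of loss.

**Theorem 1.** For $w\ge2$ and $k=w-1$,

$$\delta_w\le\frac{1+\ln(2k^2)}{2k^2},\qquad \rho_w\le\frac{1+(1+\ln k)^2}{2k^2}.$$

As $w\to\infty$,

$$\delta_w=(1+o(1))\frac{\ln w}{w^2},\qquad \rho_w=(1+o(1))\frac{\ln^2w}{2w^2}.$$

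The lower bounds hold already with two classes, $w+3$ features and a submodular gain.

*Proof sketch.* Every retained breakpoint uses up some of the mass $m_i$ and some distance in $\ln b$. The mass is limited, so $w$ consecutive steps must span a large cost ratio. This makes the unions cheap. Conversely, a family of width $w$ omits one of any $w+1$ singletons. It must then either interpolate across that singleton or pay for a redundant feature. Appendix A gives the full proof. ∎

Taking $w=21$ gives $\delta_{21}<0.0097$. Thus 21 rankings suffice to come within one percentage point of the LP optimum, for any distribution and at all budgets.

Bandits with Knapsacks allows $d$ resources. In that case $c_v$ and $b$ lie in $\mathbb R_{\ge0}^d$, and the constraint is read coordinatewise. Let $w_d(V,\epsilon)$ be the least $w$ such that every instance with $V$ features has a family of width at most $w$ with $F_{\mathcal M}\ge(1-\epsilon)F$ at all budget vectors.

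**Theorem 2.** For each $d\ge1$ there is a constant $C_d$ such that, whenever $0<\epsilon\le1/C_d$ and $V\ge C_d\ln(1/\epsilon)$,

$$w_d(V,\epsilon)=\Theta_d\!\left(V^{d-1}\,\epsilon^{-d/2}\,\ln\frac1\epsilon\right).$$

*Proof sketch.* Subset costs occupy $O(V)$ dyadic scales in each resource. Each cell of the resulting grid needs $O_d(\epsilon^{-d/2})$ representatives, and these can be nested along diagonals. For the lower bound, we encode many well-separated costs by sets of equal cardinality. Appendix B gives the full proof. ∎

Hence a width independent of $V$ is possible only with a single resource, although polynomial width suffices for every fixed $d$.

## 5. Greedy Chains on Gaussian Mixtures

*LP-Chain* starts from $S_0$ and repeatedly adds a feature that maximizes

$$\frac{f(S\cup\{v\})-f(S)}{c_v}, \tag{2}$$

where $f$ is an optimistic estimate of accuracy. We call the chain $\mathcal C$ obtained with $f=\mu^*$ the *exact greedy chain*.

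In a *Gaussian instance*, $Y$ is uniform on $[K]$ and $X\mid Y=y\sim\mathcal N(\theta_y,I)$. With the true means, the nearest-mean predictor of [1] is Bayes optimal for these instances.

### 5.1 At most three classes

**Theorem 3.** On every Gaussian instance with $K\le3$, the exact greedy chain satisfies $F_{\mathcal C}(b)\ge(1-e^{-1/12})F(b)$ for all $b$. For $K=2$, the factor improves to $1-1/e$.

*Proof sketch.* The sum of the pairwise total variation distances is submodular. With three classes, each of its increments is within a constant factor of the corresponding increment of accuracy. Appendix C gives the full proof. ∎

### 5.2 Four or more classes

In the next theorem, $\bar\mu$ may denote either of two quantities. One is the LP accuracy of the exact greedy chain at $b=1$. The other is $\limsup_{T\to\infty}\mathbb E[\mathrm{REW}]/T$ for the online *LP-Chain* algorithm with $B=T$, where $\mathrm{REW}$ counts correct predictions.

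**Theorem 4.** Let $\eta>0$.

(a) For every $K\ge4$, some Gaussian instance has an action $A$ of cost $1$ such that $\mu^*(A)>\mu^*(S_0)$ and

$$\bar\mu-\mu^*(S_0)\le\eta\,[\mu^*(A)-\mu^*(S_0)].$$

(b) For every $K\ge5$, some Gaussian instance has an action $A$ of cost $1$ such that

$$\bar\mu\le\frac1K+\eta,\qquad \mu^*(A)\ge1-\frac3K-\eta.$$

*Proof sketch.* On the free features, place some class means inside a tiny simplex formed by the others. The inner classes are then almost never predicted. Many cheap features together distinguish them, but any one of these rarely changes a decision. Rule (2) therefore starts with a feature that the budget can seldom pay for. Appendix D gives the full proof. ∎

Since $\mathrm{OPT}_{\mathrm{LP}}\ge T\mu^*(A)$, the regret of *LP-Chain* is linear in both cases. In (b), its asymptotic value per round is at least $1-4/K-2\eta$. Any chain through $A$ attains at least $\mu^*(A)$, so this loss comes from the selection rule. The mechanism is related to the nonconcavity of the value of information found by Radner and Stiglitz [17].

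## 6. Conclusion

Exact optimality at all budgets can require the whole subset lattice. With one resource, additive loss $\delta$ requires only $(1+o(1))\sqrt{\ln(1/\delta)/(2\delta)}$ chains in the worst case, and this number is sharp. Selecting a chain by marginal accuracy per unit cost has no constant guarantee on Gaussian mixtures beyond three classes. We have not determined the exact losses for small $w$ or the best constant in Theorem 3. Learning a near-optimal narrow family efficiently under a parametric model also remains open.

## Appendix A. Proof of Theorem 1

**Separation of costs.** Let $y_1<\dots<y_N$ be the retained breakpoints, and let $\mathcal G$ consist of their actions and $S_0$. Mixing consecutive actions shows that $\mathcal G$ has loss at most $\eta$.

Let $M_j$ be the sum of the $m_i$ over $y_j<x_i\le y_{j+1}$. In the relative case, use $\tilde m_i$ instead. For $j\le N-2$, let $z\le y_{j+2}$ be the breakpoint immediately after $y_{j+1}$. The chord over $[y_j,z]$ has error greater than $\eta$, so Lemma 3 gives

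$$4\eta<M_j\ln(y_{j+2}/y_j).$$

Fix $i$ with $i+w\le N$, and put $\Lambda=\ln(y_{i+w}/y_i)$. Take square roots and sum over the $k$ indices $j=i,\dots,i+w-2$. The logarithms sum to at most $2\Lambda$. By the Cauchy–Schwarz inequality,

$$2k^2\eta<\Lambda\sum_{j=i}^{i+w-2}M_j. \tag{3}$$

**Upper bounds.** In the additive case, the sum in (3) is at most $1$. Choosing $\eta=\ln(2k^2)/(2k^2)$ gives $\Lambda>\ln(2k^2)$. Lemma 2 applies with $\gamma=1/(2k^2)$, and the total loss is at most $\eta+\gamma$.

In the relative case, the bound is trivial for $k=1$, so let $k\ge2$. By Lemma 3, the sum in (3) is at most $1+\Lambda/4$. Choosing $\eta=(2\ln k+\ln^2k)/(2k^2)$ gives $\Lambda>2\ln k$. Lemma 2 applies with $\gamma=1/k^2$, and the loss is again at most $\eta+\gamma$.

**A family of hard instances.** Let $w$ be large. Take features $0,\dots,w+2$, none of them free, with costs $c_i=e^{ih}$. Choose $h$ so that

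$$c_{w+2}=R:=w^2/\ln^3w.$$

Then $h\sim2\ln w/w$. Let $H$ be concave and nondecreasing, with $H(0)=0$ and $H(R)=1$. Put $g(S)=\max_{i\in S}H(c_i)$ and $g(\varnothing)=0$. This maximum form follows the separable instances of [4, 5]. It is submodular, and Lemma 1 realizes it with two classes. Since $g(S)\le H(c(S))$, Jensen's inequality gives $F(c_i)=H(c_i)$.

A family $\mathcal M$ of width at most $w$ omits some singleton $\{i\}$ with $1\le i\le w+1$. Let $\ell$ be the line that agrees with $H$ at $c_{i-1}$ and $c_{i+1}$. Let $\lambda\ge0$ be its slope, and put $E=H(c_i)-\ell(c_i)$.

If $S$ is empty or $\max S\ne i$, concavity gives $g(S)\le\ell(c(S))$. Every other $S\in\mathcal M$ costs at least $c_i+1$, so $g(S)\le\ell(c(S))+E-\lambda$. Averaging over any distribution feasible at budget $c_i$ yields

$$F(c_i)-F_{\mathcal M}(c_i)\ge\min\{E,\lambda\}. \tag{4}$$

**Additive lower bound.** Take

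$$H(b)=\frac{1-1/\ln w}{w+1}\sum_{j=1}^{w+1}\min\Big\{\frac b{c_j},1\Big\}+\frac1{\ln w}\min\Big\{\frac bR,1\Big\}.$$

Only the term $j=i$ contributes to $E$. The first inequality in (1) is an equality at the geometric midpoint, so

$$E=\frac{1-1/\ln w}{w+1}\tanh\frac h2\sim\frac{\ln w}{w^2},\qquad \lambda\ge\frac1{R\ln w}=\frac{\ln^2w}{w^2}.$$

Thus (4) matches the additive upper bound.

**Relative lower bound.** Take $H(b)=\sqrt{b/R}$. Direct calculation gives

$$\frac E{H(c_i)}=1-\frac1{\cosh(h/2)}\sim\frac{\ln^2w}{2w^2},\qquad \frac\lambda{H(c_i)}=\frac1{2c_i\cosh(h/2)}\ge\frac{\ln^3w}{3w^2}.$$

Thus (4) also matches the relative upper bound. ∎

## Appendix B. Proof of Theorem 2

Write $c^r(S)$ for the cost in resource $r$. Lemma 2 and its proof hold coordinatewise.

**Polytope approximation.** By [10], every compact convex subset of $[0,1]^{d+1}$ is within Hausdorff distance $\eta$ of the convex hull of $O_d(\eta^{-d/2})$ of its points. Applying Carathéodory's theorem to those points gives the form we need: every finite $P\subset[0,1]^{d+1}$ has a subset of size $O_d(\eta^{-d/2})$ whose convex hull is within distance $\eta$ of every point of $P$.

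**Counting scales.** Fix a resource. Sort its positive feature costs in increasing order, and let $s_i$ be the sum of the first $i$. Suppose a subset has cost $x\in(s_{i-1},s_i]$. It must contain a feature of index at least $i$, so $x\ge s_i-s_{i-1}$. Together with $x>s_{i-1}$, this gives $x\in(s_i/2,s_i]$.

Subset costs therefore meet at most $2V+1$ of the classes $\{0\}$ and $(2^{j-1},2^j]$, $j\in\mathbb Z$. Number these classes in increasing order. Doing this for each resource assigns every action to a cell of $[2V+1]^d$.

**Upper bound.** Consider a cell with largest gain $G$. If $G=0$, replace its actions by $S_0$. Otherwise, an action of gain at most $G/2$ is dominated by the equal mixture of $S_0$ and the best action in the cell, so discard it.

For the remaining actions, divide the gain by $G$ and each nonzero cost by the upper endpoint of its class. All nonzero coordinates now lie in $(1/2,1]$. Keep $O_d(\eta^{-d/2})$ representatives as above. Each remaining action $S$ can be replaced by a mixture of representatives with cost at most $(1+2\eta)c(S)$ and gain at least $(1-2\eta)g(S)$.

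Let $\mathcal G$ consist of $S_0$ and all representatives. Mixing with $S_0$ to restore the budget gives

$$F_{\mathcal G}\ge\frac{1-2\eta}{1+2\eta}F\ge(1-4\eta)F.$$

Set $\eta=\epsilon/8$ and $s=\lceil\log_2(4/\epsilon)\rceil$. Partition the grid into maximal progressions with step $(s,\dots,s)$. Each starts at a cell with some coordinate at most $s$, so there are at most $ds(2V+1)^{d-1}$ of them.

Split the representatives in each progression into $O_d(\epsilon^{-d/2})$ sequences with at most one action per cell. In every resource, each action costs at most $2^{1-s}\le\epsilon/2$ times its successor. Lemma 2 now gives the upper bound.

**A hard instance.** Put $\zeta=\sqrt{(d+1)\epsilon}$, and let $k$ be the largest integer with $6\zeta\le2^{-k-2}$. Then $2^k=\Theta_d(\epsilon^{-1/2})$. Put $n=\lfloor V/(2d)\rfloor$. For large $C_d$, we have $k\ge1$ and $n\ge2k$.

For each resource $r$ and position $i\in\{0,\dots,n-1\}$, create two features that use only resource $r$, with costs $2^i$ and $2^{i+1}$. Any leftover features are uninformative, and no feature is free.

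A *word* for resource $r$ at *shift* $j\in\{0,\dots,n-k\}$ selects one feature at each position $j,\dots,j+k-1$. We exclude the selection that always takes the cheaper feature. The words at shift $j$ have the distinct costs $2^jm$ with $2^k\le m\le2^{k+1}-2$. The costs of any two words for the same resource therefore differ by a factor of at least $1+2^{-k-1}$.

Let $x_r(S)$ be the largest cost of a resource-$r$ word contained in $S$, or zero if there is none. Use Lemma 1 to realize

$$g(S)\propto\prod_{r=1}^d x_r(S)^{1/(d+1)}.$$

**Each tuple of words forces an action.** Suppose $F_{\mathcal M}\ge(1-\epsilon)F$. Choose one word per resource, with costs $x=(x_1,\dots,x_d)$, and let $G$ be the gain of their union. An optimal distribution on $\mathcal M$ at budget $x$ satisfies

$$\mathbb E\,\frac{g(S)}G\ \ge\ 1-\epsilon\ \ge\ (1-\epsilon)\,\mathbb E\,\frac{1+\sum_r c^r(S)/x_r}{d+1}.$$

Hence some $S=S(x)\in\mathcal M$ satisfies the same inequality without expectations. Writing $t_0=1$ and $t_r=x_r(S)/x_r$, we obtain

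$$\Big(\prod_{r=0}^dt_r\Big)^{1/(d+1)}\ge(1-\epsilon)\frac{1+\sum_{r=1}^d c^r(S)/x_r}{d+1}\ge(1-\epsilon)\frac{\sum_{r=0}^dt_r}{d+1}. \tag{5}$$

Replacing $t_0$ and $t_r$ by their geometric mean preserves the product and lowers the sum by $(1-\sqrt{t_r})^2$. The arithmetic–geometric mean inequality and (5) therefore give

$$(1-\sqrt{t_r})^2\le\epsilon\sum_{l=0}^dt_l\le\zeta^2\max_lt_l.$$

Applying this to the largest $t_r$, with $\zeta\le1/2$, shows that $\max_lt_l\le4$. It follows that $|1-t_r|\le6\zeta\le2^{-k-2}$ for every $r$. The separation of word costs forces $t_r=1$.

Thus $S(x)$ contains the chosen words, and different tuples give different actions. Returning to (5),

$$0\le c^r(S(x))-x_r\le\frac{(d+1)\epsilon}{1-\epsilon}\,x_r\le2^{-2k-2}x_r. \tag{6}$$

**A large antichain.** Suppose $S(x')\subseteq S(x)$ with $x'\ne x$, and let $j'_r$ and $j_r$ be the shifts. All words have $k$ features. So if $x'_r\ne x_r$, the word of cost $x'_r$ has a feature outside the word of cost $x_r$. That feature lies in $S(x)$ and costs at least $2^{j'_r}$. Since $x_r<2^{j_r+k+1}$, inequality (6) gives $j'_r<j_r-k$.

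The total shifts $\sum_rj_r$ and $\sum_rj'_r$ therefore differ by more than $k$. Consequently, tuples whose total shifts lie among $k$ consecutive integers give an antichain in $\mathcal M$.

With $J=n-k+1$, there are $((2^k-1)J)^d$ tuples, and at most $2dJ/k$ such intervals cover their total shifts. The width is at least

$$\frac{k\,((2^k-1)J)^d}{2dJ}=\Omega_d\big(V^{d-1}\epsilon^{-d/2}\ln(1/\epsilon)\big).\qquad∎$$

## Appendix C. Proof of Theorem 3

**Pairwise quantities.** Let $p_y$ be the density of $X_S$ in class $y$, and let $\Phi$ be the standard normal distribution function. Define

$$W(S):=K\mu^*(S)=\int\max_yp_y,\qquad D_{ij}:=\|\theta_{i,S}-\theta_{j,S}\|^2,\qquad \psi(D):=2\Phi(\sqrt D/2)-1.$$

Then $\int\max\{p_i,p_j\}=1+\psi(D_{ij})$. The function $\psi$ is increasing and concave, and $D_{ij}$ is additive in $S$. Hence $Q(S):=\sum_{i<j}\psi(D_{ij})$ is submodular.

For $v\notin S$, let $q_y$ be the density of $X_v$ in class $y$, and put $a_{ij}=(\theta_{i,v}-\theta_{j,v})^2$. Define

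$$\Gamma(x):=\int\max_y p_y(x)q_y(z)\,dz-\max_yp_y(x)\ge0.$$

Define $\Gamma_{ij}\ge0$ in the same way, with both maxima restricted to $\{i,j\}$. Then

$$\int\Gamma=W(S\cup\{v\})-W(S)=:\Delta_vW,\qquad \int\Gamma_{ij}=\psi(D_{ij}+a_{ij})-\psi(D_{ij})=:\Delta_{ij}.$$

**Comparing increments.** Let $K=3$, and label the classes so that $D_{13}$ is the largest of the three. Take $(i,j)=(1,2)$ or $(2,3)$, and let $l$ be the third class.

Put the origin at the midpoint of $\theta_i$ and $\theta_j$. Reflection in the origin exchanges these two classes, so $\Gamma_{ij}$ is even. The parallelogram law gives

$$\|\theta_{l,S}\|^2=\frac{D_{il}+D_{jl}}2-\frac{D_{ij}}4\ge\frac{D_{ij}}4.$$

Whenever $\langle x,\theta_{l,S}\rangle\le0$, we therefore have

$$\|x-\theta_{l,S}\|^2\ge\|x\|^2+\frac{D_{ij}}4\ge\min_{y\in\{i,j\}}\|x-\theta_{y,S}\|^2.$$

At these points $p_l\le\max\{p_i,p_j\}$, so $\Gamma\ge\Gamma_{ij}$. Since $\Gamma_{ij}$ is even, $\Delta_vW\ge\Delta_{ij}/2$.

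Next, $a_{13}\le2a_{12}+2a_{23}$. The increment $\psi(D+a)-\psi(D)$ is increasing and subadditive in $a$, and decreasing in $D$. Hence $\Delta_{13}\le2\Delta_{12}+2\Delta_{23}$, and

$$Q(S\cup\{v\})-Q(S)\le3(\Delta_{12}+\Delta_{23})\le12\,\Delta_vW.$$

Inclusion–exclusion gives $W=Q+\int\min\{p_1,p_2,p_3\}$. The last term cannot increase when features are added. For every action $A$, submodularity of $Q$ now yields

$$W(S\cup A)-W(S)\le Q(S\cup A)-Q(S)\le\kappa\sum_{v\in A\setminus S}\Delta_vW, \tag{7}$$

with $\kappa=12$. For $K=2$ we have $W=1+Q$, so (7) holds with $\kappa=1$.

**The greedy bound.** We finish with the standard argument for weakly submodular functions [14]. Let $P(t)$ interpolate the points $(c(S),g(S))$, $S\in\mathcal C$, linearly. On the segment that starts at $S$, rule (2) and inequality (7) give $g(A)-g(S)\le\kappa P'(t)c(A)$ for every $A$.

Average over an LP optimum at budget $b$ and use $P(t)\ge g(S)$. This gives

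$$F(b)-P(t)\le\kappa b\,P'(t).$$

For $0<b\le c([V])$, integration yields $F_{\mathcal C}(b)\ge P(b)\ge(1-e^{-1/\kappa})F(b)$. Larger budgets can afford $[V]\in\mathcal C$. ∎

## Appendix D. Proof of Theorem 4

We retain the pairwise notation of Appendix C.

**The instance.** Let $m=2$ for (a) and $m=3$ for (b). Fix distinct points $u_1,\dots,u_K\in\mathbb R^m$. The first $m+1$ are the vertices of a simplex and are called *outer*. The others lie in its interior and are called *inner*. Put $t_y=\max\{0,y-m-1\}$.

For parameters $a,\sigma,C>0$ and an integer $n$, use the following features:

- $m$ free features, with class means $\sigma u_y$;
- $n$ *small* features, each with cost $1/n$ and class means $t_y\sqrt{a/n}$;
- one *expensive* feature, with cost $C$ and class means $10y$.

Let $A$ consist of the free and small features, so that $c(A)=1$. The normalized sum of the small features has unit variance and means $t_y\sqrt a$. These means take $K-m$ equally spaced values, so

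$$W(A)\ge1+(K-m-1)\psi(a). \tag{8}$$

Also, $W(S_0)\to1$ as $\sigma\to0$. We always take $\sigma$ small enough that $W(S_0)\le2$. Adding the expensive feature to $S_0$ then raises $W$ by at least $1$, because $1+(K-1)\psi(100)>3$.

**The value of one small feature.** We claim that a small feature $v$, added to $S_0$, satisfies

$$\limsup_{n\to\infty}\,n\,\Delta_vW\le\kappa_0\,a\,\sigma^{m-2}, \tag{9}$$

where $\kappa_0$ depends only on the points $u_y$.

If class $i$ maximizes $p_y(x)$, then

$$\Gamma(x)\le\sum_{j\ne i}\int\big(p_j(x)q_j(z)-p_i(x)q_i(z)\big)_+dz=\sum_{j\ne i}\Gamma_{ij}(x).$$

For an inner class $j$, the maximum of $\langle u_l-u_j,x\rangle$ over outer $l$ is at least a positive constant times $\|x\|$. Moreover,

$$\ln\frac{p_l(x)}{p_j(x)}=\sigma\langle u_l-u_j,x\rangle-\frac{\sigma^2}2\big(\|u_l\|^2-\|u_j\|^2\big).$$

Hence there is an $R$, depending only on the $u_y$, such that $\max_yp_y(x)\ge e^{\sigma^2}p_j(x)$ for all inner $j$ whenever $\|x\|>R\sigma$.

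Outside the ball of radius $R\sigma$, the maximizing class $i$ is therefore outer. Terms with $j$ outer vanish, since $q_j=q_i$. For inner $j$,

$$\Gamma_{ij}(x)\le p_j(x)\,\Pr_{z\sim q_j}\big[\ln(q_j(z)/q_i(z))>\sigma^2\big].$$

This log-likelihood ratio is normal with mean $t_j^2a/(2n)$ and variance $t_j^2a/n$. The region outside the ball thus contributes $o(1/n)$ to $\int\Gamma$.

Inside the ball, use $\Gamma\le\sum_{i<j}\Gamma_{ij}$. The densities $p_i$ and $p_j$ share a Gaussian factor in the $m-1$ directions orthogonal to $u_i-u_j$. So $\Gamma_{ij}$ equals this factor times a function of the remaining coordinate, whose integral is $\Delta_{ij}$. The Gaussian factor gives mass at most $(R\sigma)^{m-1}$ to the projection of the ball. By concavity and $\psi'(D)\le D^{-1/2}$,

$$\int_{\|x\|\le R\sigma}\Gamma_{ij}\le(R\sigma)^{m-1}\Delta_{ij}\le(R\sigma)^{m-1}\,\frac{K^2a/n}{\sigma\|u_i-u_j\|}.$$

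Summing over pairs proves (9).

**The exact greedy chain.** Set $1/C=2\kappa_0a\sigma^{m-2}$. By (9), we can fix $n$ so large that the expensive feature strictly wins the first comparison in (2). Every member of $\mathcal C$ other than $S_0$ then costs at least $C$. At budget $1$, these members have total probability at most $1/C$, so

$$\bar\mu\le\mu^*(S_0)+2\kappa_0a\sigma^{m-2}. \tag{10}$$

For (a), note that $\psi(a)\sim\sqrt{a/(2\pi)}$ as $a\to0$. Choose $a$ with $2\kappa_0a\le\eta\psi(a)/(2K)$, and then $\sigma$ with $W(S_0)\le1+\psi(a)/2$. By (8), $\mu^*(A)-\mu^*(S_0)\ge\psi(a)/(2K)$. Together with (10), this proves (a).

For (b), choose $a$ so large that (8) gives $\mu^*(A)\ge1-3/K-\eta$. Then choose $\sigma$ so small that the right side of (10) is at most $1/K+\eta$.

**The online algorithm.** It remains to prove (10) for *LP-Chain* on the same fixed instance. After a fixed number of full acquisitions, the algorithm of [1] works as follows.

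It predicts by the nearest empirical class mean, estimating each coordinate from the rounds in which that feature was acquired. Let $N_t(S)$ count the earlier rounds whose action contained $S$, and let $\hat\mu_t(S)$ be the average correctness of the predictions from $X_S$ in those rounds. The algorithm builds its chain by (2) using

$$f_t(S)=\hat\mu_t(S)+\beta_t(S)\sqrt{L\hat\mu_t(S)}+c_b\beta_t(S)^2,\qquad \beta_t(S)^2=\frac{|S|+2\ln(t+1)}{N_t(S)},$$

with constants $L,c_b>0$. It plays a member of this chain and spends at most $B=T$ in total. We need no other property of its allocation step.

**Concentration.** Fix $\xi>0$. We claim that there is an $N_0$, independent of $T$, such that with probability at least $1-\xi$,

$$|\hat\mu_t(S)-\mu^*(S)|\le\xi\quad\text{for all }t,S\text{ with }N_t(S)\ge N_0. \tag{11}$$

Actions are chosen before the sample is seen. The labeled observations of each feature therefore form an initial segment of an i.i.d. sequence. The true class means are distinct on every $S\supseteq S_0$, so nearest-mean accuracy is continuous at them.

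By the strong law of large numbers, there is an $N_1$, independent of $T$, with the following property. With probability at least $1-\xi/2$, the conditional accuracy of the current predictor for $S$ is within $\xi/3$ of $\mu^*(S)$ whenever $N_t(S)\ge N_1$.

Along the rounds that reveal $S$, correctness minus conditional accuracy is a bounded martingale difference sequence. Apply Azuma's inequality and a union bound over $S$ and all counts $N\ge N_0$. For large $N_0$, all the corresponding averages have absolute value at most $\xi/3$, with probability at least $1-\xi/2$. Taking also $N_0\ge3N_1/\xi$ proves (11).

**Counting paid rounds.** Assume (11), let $T$ be large, and consider $t>\sqrt T+1$. Every $S$ satisfies $f_t(S)\ge\mu^*(S)-\xi$, because either (11) applies or $c_b\beta_t(S)^2\ge1$. If $N_t(S)\ge\sqrt T$, then also $f_t(S)\le\mu^*(S)+2\xi$. This upper bound always applies to $S_0$.

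The first exact comparison was strict. So for small $\xi$, the chain can begin with a small feature $v$ only while $N_t(S_0\cup\{v\})<\sqrt T$. Playing any member of such a chain other than $S_0$ increases that count. This happens in at most $n\lceil\sqrt T\rceil$ rounds.

Every other paid action after round $\sqrt T+1$ contains the expensive feature, which can be bought at most $T/C$ times. Finally, a round that plays $S_0$ has conditional expected reward at most $\mu^*(S_0)$. Therefore

$$\mathbb E[\mathrm{REW}]\le T\mu^*(S_0)+T/C+\xi T+O(n\sqrt T).$$

Dividing by $T$, letting $T\to\infty$ and then letting $\xi\to0$ gives (10). ∎
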